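\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\mathcal{A}_\bot}
\newcommand{\val}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Sharper Bounds on Non-Deterministic Strategy Iteration for Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article bounds the number of improvement steps of the algorithm by Schewe and
Luttenberger for parity games, i.e.\ of strategy iteration on non-deterministic strategies
with ``all profitable switches''. Let $n$ be the number of nodes of the improving player.
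If each of them has at most two successors, we show that $O(1.724^n)$, the bound proved by
Luttenberger \cite{Lut08}, can be lowered to $O(1.548^n)$.

We then remove the restriction on the out-degree. If these $n$ nodes have $\beta$ successors
on average, where a single successor counts as two, the algorithm makes
$O(n^{1/3}(18\beta)^{n/3})$ steps. Both bounds hold for every initial strategy that admits
no odd-dominated cycle. They depend neither on the number of nodes of the opponent nor on
the number of colors.

Finally, we show that the exponent $n/3$ is optimal as the out-degree grows. For $n$
divisible by three and $\Delta\ge5$, we construct parity games of out-degree at most $\Delta$
and of size polynomial in $n$ and $\Delta$ that require $(\Delta/7)^{n/3}$ steps.
The exact growth rate for out-degree two remains open.
\end{abstract}

\section{Introduction}
A parity game is played on a finite directed graph whose nodes carry natural numbers, called
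colors, and are divided between player $0$ and player $1$. A token is moved along the edges
forever, each move being chosen by the owner of the node it rests on. Player $0$ wins if the
highest color seen infinitely often is even. From every node one of the players can enforce a
win without using memory \cite{EJ91,Mos91}, and solving the game means finding out which one.

Strategy iteration \cite{VJ00,BSV04} does this by valuating a strategy of player $0$ and
replacing it by a better one for as long as the valuation reveals a profitable edge.
Schewe \cite{Sch08} showed that the best combination of profitable edges can be computed
efficiently. Luttenberger \cite{Lut08} obtained this algorithm from {\em non-deterministic
strategies}, which may keep several edges at a node: the next strategy consists of all edges
that are at least as good as the current choice. The algorithm is used in the synthesis tool
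Strix \cite{MSL18}, and a variant for energy games is known as fast value iteration \cite{CCO}.

Parity games can be solved in quasi-polynomial time \cite{CJKLS17}, and recent preprints give
polynomial algorithms of high degree; see Comin \cite{Com26}, who builds on work by OpenAI and
by Hajiaghayi and Mittal. These results do not bound the number of steps of the algorithm by
Schewe and Luttenberger, which Friedmann \cite{Fri11} proved to be exponential in the worst case.
We ask how large this number can be in terms of the number $n$ of nodes of player $0$.

For out-degree two, Luttenberger proved the bound $3\cdot1.724^n$ by adapting an argument of
Mansour and Singh \cite{MS99}, and he remarked that a finer calculation gives $O(1.71^n)$.
We know of no better published bound for this algorithm. Smaller bases have been obtained for
other deterministic procedures. Batch-switching policy iteration needs $O(1.6479^n)$ steps on
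Markov decision processes with two actions per state \cite{KMG16}, and the Fibonacci seesaw
\cite{SW01}, which does not follow improving switches, needs $O(1.61^n)$ evaluations.
For $\Delta$ actions per state, their extensions have the bounds $\Delta^{0.7207n}$ and
$\Delta^{0.6834n}$ up to polynomial factors \cite{GK17}. The bound $2^{|V|/2}$ known for certain
value iterations \cite{DKZ19,Koz21} counts the nodes of both players.

In this article, we prove that the unmodified algorithm makes $O(1.548^n)$ steps if the nodes of
player $0$ have out-degree at most two. For average out-degree $\beta$, with out-degree one
counted as two, we prove the bound $O(n^{1/3}(18\beta)^{n/3})$. We also construct games which
show that the exponent $n/3$ is the right one. Thus, for out-degree at most $\Delta\ge5$ and $n$
divisible by three, the worst-case number of steps is the cube root of $\Delta^n$ up to a factor
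$2^{O(n)}$ which is independent of $\Delta$.

Like the analyses in \cite{MS99,Lut08}, ours counts the steps in two ways, but both counts are
different. Suppose that $k$ nodes are switchable in the course of two consecutive steps.
Ignoring lower-order factors, the first count allows $\Delta^{n-k}$ such steps. It is the main
new ingredient, and it uses that the value of a node is attained along a single path.
The second count allows $\Delta^{k/2}$ such steps, and uses that every step is optimal among the
available ones. The two estimates meet at $k=2n/3$. Our lower bound has the same proportions:
it is a counter in which every digit consists of two nodes that take turns in being switchable
and one node that rarely changes.

\paragraph{Organization:} Section~2 fixes the notation, and Section~3 describes the algorithm.
Section~4 derives the upper bounds, and Section~5 presents the lower bound. The appendix contains
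a small example and all proofs not given in the text.

\section{Preliminaries}
We use the setting of \cite{Lut08}. A {\em parity game arena} $\A$ is a finite directed graph
$(V,E)$ without dead ends, together with a partition $V=V_0\uplus V_1$ and a coloring
$c:V\to\{0,\ldots,d-1\}$. Writing $uE$ for the set of successors of $u$, we put
\[
 n:=|V_0|\ge1,\qquad b_u:=\max\{2,|uE|\},\qquad \beta:=\frac1n\sum_{u\in V_0}b_u .
\]
The {\em escape arena} $\Ab$, an idea from \cite{BSV04}, has an additional sink $\bot$ and an
{\em escape edge} $(u,\bot)$ for every $u\in V_0$. Escape edges never count towards the
out-degree. Let $E_0$ be the set of all edges of $\Ab$ that start in $V_0$.

A {\em color profile} is a vector in $\Z^d$ indexed by the colors. A non-zero profile is
{\em positive} if its highest non-zero entry is either a positive entry at an even color or a
negative entry at an odd color. This makes $\Z^d$ a totally ordered group. We denote the order
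by $\prec$, and adjoin a largest element $\infty$ which absorbs addition. The profile $\wp(v)$
of a node is the unit vector of its color, and the profile of a path or cycle is the sum over
its nodes. So the profile of a cycle is never $0$, and it is positive iff the highest color on
the cycle is even.

A {\em strategy} is a set $\sigma\subseteq E_0$ with at least one edge at every node of $V_0$.
The graph $\Ab|_\sigma$ keeps the edges of $\sigma$ and all edges of player $1$. The strategy is
{\em reasonable} if all cycles of $\Ab|_\sigma$ are positive. The standard initial strategy is
$\sigma_\bot:=V_0\times\{\bot\}$.

\section{Strategy Improvement}
A {\em valuation} is a map $x:V\cup\{\bot\}\to\Z^d\cup\{\infty\}$ with $x(\bot)=0$. Valuations
are compared pointwise. Every strategy $\sigma$ defines an operator on valuations by
\[
 F_\sigma[x](u):=\wp(u)+
 \begin{cases}
  \max\{x(v)\mid (u,v)\in\sigma\}&\text{if }u\in V_0,\\
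  \min\{x(v)\mid (u,v)\in E\}&\text{if }u\in V_1.
 \end{cases}
\]
If $\sigma$ is reasonable, then iterating $F_\sigma$ from the valuation that is $\infty$ on $V$
reaches a fixed point after finitely many rounds \cite[Section~4]{Lut08}. This fixed point is the
valuation $\val_\sigma$ of $\sigma$. By the following standard comparison principle, there is
no other fixed point.

\begin{lemma}\label{lem:compare}
If $\sigma$ is reasonable, $x\preceq F_\sigma[x]$, and $F_\sigma[y]\preceq y$, then $x\preceq y$.
\end{lemma}

\begin{definition}
Let $\sigma$ be reasonable. An edge $(u,v)\in E_0$ belongs to the set $S_\sigma$ of
{\em strict improvements} if $\val_\sigma(u)\prec\wp(u)+\val_\sigma(v)$. It belongs to the set
$I_\sigma$ of {\em improvements} if $\val_\sigma(u)\preceq\wp(u)+\val_\sigma(v)$, where in case
$\val_\sigma(u)=\infty$ we also require $(u,v)\in\sigma$.
\end{definition}
The last requirement only concerns nodes that player $0$ has already won. It keeps odd-dominated
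cycles out of that region.

\subsection{All Profitable Switches}
The algorithm starts from a reasonable strategy $\sigma_0$ and sets $\sigma_{t+1}:=I_{\sigma_t}$.
We abbreviate $x_t:=\val_{\sigma_t}$, $I_t:=I_{\sigma_t}$, and $S_t:=S_{\sigma_t}$. Let $s_t(u)$
be the number of edges of $S_t$ that start in $u$. The node $u$ is {\em switchable} at time $t$
if $s_t(u)>0$. The next lemma collects basic properties of the run, cf.\ \cite{Lut08}.

\begin{lemma}\label{lem:run}
For all $t\ge0$ and $u\in V_0$ the following holds.
\begin{itemize}
\item[(a)] $I_t$ has at least $s_t(u)+1$ edges at $u$.
\item[(b)] Every strategy $\rho\subseteq I_t$ is reasonable and satisfies
 $x_t\preceq\val_\rho$. In particular, $x_t\preceq x_{t+1}$.
\item[(c)] If $s_t(u)>0$, then $x_t(u)\prec x_{t+1}(u)$. If $S_t=\emptyset$, then $x_{t+1}=x_t$.
\item[(d)] $I_t\cap S_{t+1}=\emptyset$.
\end{itemize}
\end{lemma}
As there are only finitely many strategies, there is a least $T$ with $S_T=\emptyset$.
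This is the {\em number of improvement steps}.

\section{Upper Bounds on the Number of Improvement Steps}
We first dispose of the escape edges. If $x_0(u)\prec\wp(u)$ for some $u\in V_0$, then
$(u,\bot)\in I_0$. Hence $x_t(u)\succeq\wp(u)$ for all $u\in V_0$ and $t\ge1$, and the sets
\[
 B_t:=\{u\in V_0\mid x_t(u)=\wp(u)\}\qquad(t\ge1)
\]
can only shrink. An {\em epoch} is a maximal subinterval of $[1,T]$ on which $B_t$ is a fixed set
$B$. Different epochs have different values of $|B|$, so there are at most $n+1$ of them.

Fix an epoch and put $U:=V_0\setminus B$. During the epoch, the nodes of $B$ keep their values,
and no escape edge of a node of $U$ is an improvement. Let $W$ be the set of times $t$ for which
$[t,t+2]$ lies in the epoch. The epoch contains at most $|W|+2$ times, so it suffices to bound $|W|$.

\subsection{Steps with Many Switchable Nodes}
Call a node {\em constant} on an interval of time if its value does not change there. As in the
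analysis of Dijkstra's algorithm, we look at the place where an optimal path enters the set of
constant nodes for good. There we find a node of player $0$ which keeps its value for a while,
and which loses an edge for the rest of the interval as soon as its value changes.

\begin{lemma}\label{lem:split}
Let $0\le t_0<t_1\le T$. There are a node $u\in V_0$, an edge $e\in I_{t_0}$ at $u$, and a time
$t$ with $t_0\le t<t_1$ such that
\[
 x_{t_0}(u)=x_t(u)\prec x_{t+1}(u)\qquad\text{and}\qquad
 e\notin I_{t+1}\cup\cdots\cup I_{t_1}.
\]
\end{lemma}

Eliminating edges is a common way to bound policy iteration, see e.g.\ \cite{Ye11}. Here the edge
is only eliminated within the interval, and we apply the lemma again to both of its parts.
For out-degree two, the node $u$ is out of play in either part. So an interval at depth $j$ of this
recursion has only $n-j$ nodes left that can be switched inside it. The following weights express
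this for all out-degrees.

\begin{definition}
For $b\ge2$ let $\omega_b(0,0):=\frac1{2(b-1)}$, and $\omega_b(s,s'):=\frac b{2(b-1)}$ if $s+s'>0$.
For $t\in W$ put
\[
 w_t:=\prod_{u\in U}\omega_{b_u}\bigl(s_t(u),s_{t+1}(u)\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:many}
$\sum_{t\in W}w_t\le2D$, where $D:=\sum_{u\in U}(b_u-1)$.
\end{lemma}

\subsection{Steps with Few Switchable Nodes}
A reasonable strategy that avoids $S_{t+1}$ is no better than $x_{t+1}$, as already used in
\cite{MS99,Lut08}. A strategy inside $I_t$ is at least as good as $x_t$. A set of edges that allows
for both therefore almost determines $t$.

\begin{lemma}\label{lem:two}
For every $\Xi\subseteq E_0$ there are at most two $t\in W$ such that $\Xi\cap I_t$ is a strategy
and $\Xi\cap S_{t+1}=\emptyset$.
\end{lemma}

We choose $\Xi$ at random, as in the probabilistic proofs of the set-pair inequalities of
Bollob\'as and Tuza \cite{Bol65,Tuz87}. Call $h:\{0,\ldots,b\}\to[0,1]$ a {\em hitting function}
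for $b$ if some random subset of a $b$-element set meets every given $s$-element subset with
probability $h(s)$.

Given a hitting function $h_u$ for $b_u$ at every $u\in U$, let $\Xi$ contain such a random subset
of the non-escape edges at $u$, independently for different nodes. If $u$ has only one such edge,
we add a dummy element for this purpose. Let $\Xi$ further contain all edges at nodes of $B$.
These nodes are not switchable at time $t+1$ if $t\in W$. By Lemma~\ref{lem:run}(a) and (d), we have
$s_t(u)+s_{t+1}(u)<b_u$ for $u\in U$, and the event in Lemma~\ref{lem:two} has probability at least
\[
 \pi_t:=\prod_{u\in U}\Bigl(h_u\bigl(s_t(u)+s_{t+1}(u)+1\bigr)-h_u\bigl(s_{t+1}(u)\bigr)\Bigr).
\]
Taking expectations yields the second count.
\begin{corollary}\label{cor:few}
$\sum_{t\in W}\pi_t\le2$.
\end{corollary}

\subsection{Combining the Two Counts}
H\"older's inequality now reduces our task to an inequality about a single node.

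\begin{definition}
Let $b\ge2$ and $0<\alpha<1$. A number $\lambda\ge1$ is {\em admissible} for $(b,\alpha)$ if there
are a hitting function $h$ for $b$ and a map $\psi:\{0,\ldots,b-1\}\to[1,b]$ such that
\begin{equation}\label{eq:adm}
 \omega_b(s,s')^{1-\alpha}\,\bigl(h(s+s'+1)-h(s')\bigr)^{\alpha}
 \ \ge\ \frac{\psi(s)}{\lambda\,\psi(s')}
\end{equation}
for all integers $s,s'\ge0$ with $s+s'<b$.
\end{definition}

\begin{proposition}\label{prop:master}
If $\lambda_u$ is admissible for $(b_u,\alpha)$ for every $u\in U$, then
\[
 |W|\le 2D^{1-\alpha}\prod_{u\in U}\lambda_u+n\ln\beta .
\]
\end{proposition}

\begin{lemma}\label{lem:adm}
The number $1.5476$ is admissible for $(2,\frac35)$. For every $b\ge2$, the number $(18b)^{1/3}$
is admissible for $(b,\frac23)$.
\end{lemma}

Summing over the epochs, we obtain our main result.

\begin{theorem}\label{thm:upper}
Consider strategy iteration with all profitable switches on $\Ab$, started from any reasonable
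strategy. The number $T$ of improvement steps satisfies the following bounds, with absolute constants.
\begin{itemize}
\item[(a)] If every node of player $0$ has at most two successors in $\A$, then $T=O(1.548^n)$.
\item[(b)] In every arena, $T=O\bigl(n^{1/3}(18\beta)^{n/3}\bigr)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) is meant for large out-degrees. Its base is smaller than that of the trivial bound once
$\beta\ge5$.
\end{remark}

\section{A Lower Bound with the Same Exponent}\label{sec:lower}
Fix $\ell,r\ge1$. We construct a counter with $\ell$ levels, in which every level restarts the next
one $r$ times. From Friedmann \cite{Fri11} we take the idea of hiding a profitable exit behind an
even-dominated cycle, and of using a timing device to keep player $0$ from closing that cycle.
In our construction two nodes of player $0$ carry $\Theta(r)$ such cycles, and the same two nodes
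are the timing device of the preceding level.

\paragraph{Actions:} All nodes of player $0$ have color $0$. A {\em weight} is a profile with
non-negative entries whose entry at color $0$ is at least $2$. An {\em action} of $u\in V_0$ is an
expression
\[
 \min(v_1+\gamma_1,\ldots,v_j+\gamma_j)
\]
with nodes $v_i\in V_0$ and weights $\gamma_i$. Here and below, a node also stands for its value.
We realize the action by an edge from $u$ to a new node of player $1$ with color $0$. From there,
for every $i$, a path of new nodes of player $1$ leads to $v_i$. It is colored such that, together
with the first two nodes, it has the profile $\gamma_i$.

The nodes of player $1$ then span no cycle. So $\sigma_\bot$ is reasonable, and a fixed point is
determined by its values on $V_0$. We subtract the unit vector of color $0$ from all these values.
An escape edge thereby becomes an action of constant value $0$, and $\val_{\sigma_\bot}$ is $0$ on $V_0$.

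\paragraph{Weights:} A {\em basic weight} counts the color $0$ twice and one other color once.
We use the following basic weights, with strictly increasing colors in the order listed.
\begin{enumerate}
\item For $k=\ell,\ldots,1$: \ $\eps_{k,2},\eps_{k,4},\ldots,\eps_{k,4r+2}$.
\item For $k=1,\ldots,\ell$: \ $\eps_{k,4r+1},\eps_{k,4r-1},\ldots,\eps_{k,1}$.
\item For $k=\ell,\ldots,1$: \ $C_{k,0},\ldots,C_{k,4r},\ N_{k,1},H_{k,1},\ldots,N_{k,4r+2},H_{k,4r+2}$.
\end{enumerate}
The weights of the first group and the $N_{k,i}$ get odd colors, so they are negative. All others
get even colors. Write $\gamma\ll\gamma'$ if $\gamma'$ has a non-zero entry above all non-zero
entries of $\gamma$. In this case $\gamma'\pm\gamma$ has the sign of $\gamma'$.

\paragraph{Levels:} Level $k$ has three nodes $z_k,p_k,q_k$ of player $0$. When $k$ is clear we
omit it, and we mark the objects of level $k+1$ by a prime. Put $u_i:=p$ for odd $i$, and $u_i:=q$
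for even $i$. For $1\le i\le4r+2$ the node $u_i$ has the {\em pair action}
\[
 \min(u_{i+1}+\eps_i,\ X_i)
\]
with index $i$. We call $i$ a {\em following index} if $k<\ell$ and $i\in\{4a-1,4a\}$ for some
$a\in\{1,\ldots,r\}$. The {\em exit} $X_i$ is given by
\[
 X_i:=\begin{cases}
  \min(z+H_i,\ u_i'+H_{4a-2})&\text{if $i\in\{4a-1,4a\}$ is a following index},\\
  z+H_i&\text{otherwise}.
 \end{cases}
\]
If $k<\ell$, level $k$ also provides actions for the nodes of level $k+1$, called its {\em lifts}.
Lift $0$ is the action $z+C_0$ of $z'$. For $m\in\{4a-3,4a-2\}$ with $1\le a\le r$, lift $m$ is
\[
 \min(z+C_m,\ p+N_m).
\]
Lift $4a-3$ is an action of both $p'$ and $q'$, and lift $4a-2$ is an action of $z'$.

The system $\Gamma_k$ consists of $p_k$, $q_k$, and all nodes of the levels $k+1,\ldots,\ell$,
together with the pair actions and lifts of the levels $k,\ldots,\ell$. The only other node that
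occurs in these actions is $z_k$.

\begin{definition}
$\Gamma_k$ is {\em at rest} if $p=z+H_{4r+1}$ and $q=p+\eps_{4r+2}$, and, in case $k<\ell$,
also $z'=z+C_{4r-2}$ and $\Gamma_{k+1}$ is at rest.

$\Gamma_k$ is {\em ready with floor} $R\preceq z$ if $q=R$ and $p=R+\eps_1$, and, in case $k<\ell$,
also $z'=z+C_0$ and $\Gamma_{k+1}$ is at rest.

We say that $p$ {\em leads} if $p=q+\eps_i$ for an odd $i$, and that $q$ {\em leads} if $q=p$ or
$q=p+\eps_i$ for an even $i$.
\end{definition}

At rest, every node $u$ of $\Gamma_k$ has the value $z_k+\phi_k(u)$, where $\phi_k(u)$ is a fixed
sum of at most $\ell+1$ basic weights. We complete the arena in two ways. The node $z_1$ gets the
action $z_1+N_{1,1}$, which is never an improvement. If $\ell\ge2$, every node $u$ of $\Gamma_2$
gets the {\em initial action} $z_1+C_{1,0}+\phi_2(u)$.

\paragraph{The run:} Let $x$ and $y$ be finite on $V_0$. An action $f$ of $u$ is {\em available}
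at $x$ if $f(x)\succeq x(u)$. We call $x\to y$ a {\em step} of a system of nodes and actions if
every node $u$ of the system satisfies
\begin{equation}\label{eq:step}
 y(u)=\max\{f(y)\mid f\text{ is an action of $u$ available at }x\}.
\end{equation}
If $x_t\to y$ is a step of the whole arena, then $y$ is the fixed point of $F_{I_t}$, i.e.\
$y=x_{t+1}$. So it suffices to write down a sequence of valuations and to check \eqref{eq:step}.
This is done in three lemmas.

\begin{lemma}\label{lem:rest}
If $\Gamma_k$ is at rest, the value of each of its nodes is the maximum of the values of its actions
in $\Gamma_k$. Hence $x\to y$ is a step of $\Gamma_k$ whenever $\Gamma_k$ is at rest in both $x$ and
$y$, even if $x(z_k)\ne y(z_k)$.
\end{lemma}

Raising $z$ alone therefore only drags $\Gamma_k$ along. To restart the system, one has to raise
$p$ and $q$ first.

\begin{lemma}\label{lem:restart}
Let $R-g$ and $\hat g-R$ be positive and $\gg H_{4r+2}$. Give $p$ and $q$ an additional action of
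constant value $R$, and let $z$ have the values $g,g,\hat g,\hat g$ at four consecutive times.
Then three steps take $\Gamma_k$ from rest to being ready with floor $R$, and $p=q=R$ holds at the
two times in between.
\end{lemma}

Define the even numbers $T_\ell:=4r+2$ and $T_k:=2+r(T_{k+1}+4)$.

\begin{lemma}\label{lem:count}
Let $z$ have a constant value, and give $p$ and $q$ an additional action of constant value
$R\preceq z$. There is a sequence of steps in which $\Gamma_k$ is ready with floor $R$ at time $1$,
and at rest at time $T_k$. In this sequence $p$ leads at odd times and $q$ leads at even times.
From time $2$ on, $p-z$ and $q-z$ contain no color above that of $H_{4r+2}$.
\end{lemma}

For $k=1$ this gives the lower bound.

\begin{theorem}\label{thm:lower}
For all $\ell,r\ge1$ there is a parity game arena with $O(\ell(\ell+r))$ nodes, out-degree at most
$3r+2$, and $n=3\ell$, on which strategy iteration with all profitable switches makes at least
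$4r^\ell$ improvement steps when started from $\sigma_\bot$.
\end{theorem}

For $\Delta\ge5$ we may take $r=\lfloor(\Delta-2)/3\rfloor\ge\Delta/7$, and combine both theorems.

\begin{corollary}
Let $n$ be a positive multiple of three and $\Delta\ge5$. Over all arenas in which player $0$ has
$n$ nodes, each with at most $\Delta$ successors, the largest number of improvement steps is at
least $(\Delta/7)^{n/3}$ and at most $O\bigl(n^{1/3}(18\Delta)^{n/3}\bigr)$.
\end{corollary}

\section{Conclusions}
We split the run of the algorithm by Schewe and Luttenberger recursively at nodes which first keep
their value and then lose an edge. Together with a count based on random sets of edges, this lowered
the bound of \cite{Lut08} for out-degree two from $O(1.724^n)$ to $O(1.548^n)$.

For out-degree at most $\Delta\ge5$ and $n$ divisible by three, we determined the worst case to be
$\Theta(\Delta)^{n/3}$. The constant in the base remains open. Our construction does not cover
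out-degree two, and we do not claim that $1.548$ is optimal.

\newpage
\appendix
\section{Example: A Single Level}
For $\ell=r=1$ the node $z$ keeps the value $0$, and the other two nodes run as follows.
\[
\begin{array}{c|ccccccc}
 t&0&1&2&3&4&5&6\\\hline
 p&0&\eps_1&H_1&H_2+\eps_3&H_3&H_4+\eps_5&H_5\\
 q&0&0&H_1+\eps_2&H_2&H_3+\eps_4&H_4&H_5+\eps_6
\end{array}
\]
The pair actions $5$ and $6$ form a positive cycle, and choosing both would give the final valuation
at once. But a node that leads by $\eps_i$ has none of its later actions available, as
$\eps_{i+2}\prec\eps_i$. It can only advance to the exit $X_i$, where the other node takes the lead.

\section{Missing Proofs}

\subsection{Strategy Improvement}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Suppose $x(u)\succ y(u)$. Then $u\neq\bot$, and $y(u)$ is finite. Choose a successor $v$ of $u$ in
$\Ab|_\sigma$ that maximizes $x$ if $u\in V_0$, and minimizes $y$ if $u\in V_1$. In both cases
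\[
 x(u)\preceq\wp(u)+x(v)\qquad\text{and}\qquad \wp(u)+y(v)\preceq y(u),
\]
so that $x(v)\succ y(v)$. Repeating this choice, we eventually close a cycle. Summing the second
inequality along the cycle shows that its profile is $\preceq0$. This is impossible, as $\sigma$ is
reasonable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
By induction on $t$ we may assume that $\sigma_t$ is reasonable.

(a) We have $S_t\subseteq I_t$, and an edge of $\sigma_t$ which attains the maximum in
$F_{\sigma_t}[x_t](u)$ lies in $I_t\setminus S_t$.

(b) Every edge $(v,v')$ of $\Ab|_\rho$ satisfies $x_t(v)\preceq\wp(v)+x_t(v')$. So the values on a
cycle are all finite or all infinite. In the first case its profile is $\succeq0$, hence positive.
In the second case it is a cycle of $\Ab|_{\sigma_t}$. Thus $\rho$ is reasonable. The same
inequalities give $x_t\preceq F_\rho[x_t]$, and Lemma~\ref{lem:compare} yields $x_t\preceq\val_\rho$.

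(c) If $(u,v)\in S_t$, then $x_{t+1}(u)\succeq\wp(u)+x_{t+1}(v)\succeq\wp(u)+x_t(v)\succ x_t(u)$.
If $S_t=\emptyset$, then $x_t$ is a fixed point of $F_{I_t}$.

(d) This follows from $x_{t+1}=F_{I_t}[x_{t+1}]$.
\end{proof}

\subsection{Upper Bounds on the Number of Improvement Steps}
Call an edge $(u,v)$ of $\Ab|_{\sigma_t}$ {\em tight} at time $t$ if $x_t(u)=\wp(u)+x_t(v)\prec\infty$.
Every node of $V$ with a finite value has a tight edge, and a cycle of tight edges would have the
profile $0$. So from every such node a path of tight edges leads to $\bot$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
As $t_0<T$, some node is not constant on $[t_0,t_1]$. Its value at time $t_0$ is finite. Follow a path
of edges tight at time $t_0$ from this node to $\bot$. Let $u$ be the last node on the path which is
not constant, and let $e=(u,v)$ be the next edge. Then $v$ is constant, so
\begin{equation}\label{eq:cap}
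 \wp(u)+x_{t'}(v)=x_{t_0}(u)\qquad\text{for all }t'\in[t_0,t_1].
\end{equation}
If $u$ belonged to player $1$, this would give $x_{t_1}(u)\preceq x_{t_0}(u)$, and $u$ would be
constant. Hence $u\in V_0$ and $e\in I_{t_0}$. Let $t$ be the last time with $x_t(u)=x_{t_0}(u)$.
Then $t<t_1$, and for $t<t'\le t_1$ equation \eqref{eq:cap} gives $\wp(u)+x_{t'}(v)\prec x_{t'}(u)$,
i.e.\ $e\notin I_{t'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $J$ be a non-empty subinterval of the epoch. For $u\in U$ let $m_J(u)$ be the number of edges at
$u$ in $\bigcup_{t\in J}I_t$. None of them is an escape edge, so $1\le m_J(u)\le b_u$. Put
\[
 \bigl(\nu_J(u),\delta_J(u)\bigr):=
 \begin{cases}
  (1,\ 0)&\text{if $u$ is constant on }J,\\
  \bigl(b_u-2+m_J(u),\ m_J(u)-1\bigr)&\text{otherwise},
 \end{cases}
\]
and
\[
 \mu_J:=\prod_{u\in U}\frac{\nu_J(u)}{2(b_u-1)}\le1,\qquad D_J:=\sum_{u\in U}\delta_J(u)\le D.
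\]
Neither $\nu_J(u)$ nor $\delta_J(u)$ grows when we pass to a subinterval.

Suppose $[t,t+2]\subseteq J$. If $u$ is switchable at time $t$ or $t+1$, then $u$ is not constant on
$J$ and $m_J(u)\ge2$, by Lemma~\ref{lem:run}(c) and (a). So $\nu_J(u)\ge b_u$. All other nodes have
$\nu_J(u)\ge1$. Hence $w_t\le\mu_J$.

We prove by induction on $|J|$ that
\begin{equation}\label{eq:tree}
 \sum_{t\,:\,[t,t+2]\subseteq J}w_t\ \le\ 2D_J\,\mu_J .
\end{equation}
For $|J|=1$ the sum is empty. Otherwise Lemma~\ref{lem:split} splits $J$ into an earlier part $J_1$
and a later part $J_2$, and provides a node $u$. This node is not constant on $J$, so $u\in U$.
It is constant on $J_1$, and $1\le m_{J_2}(u)\le m_J(u)-1$. In particular, $\nu_J(u)\ge2$ and
$\delta_J(u)\ge1$. Whether or not $u$ is constant on $J_2$, it follows that
\[
 \nu_{J_1}(u)+\nu_{J_2}(u)\le\nu_J(u)\qquad\text{and}\qquad
 \delta_{J_1}(u),\,\delta_{J_2}(u)\le\delta_J(u)-1 .
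\]
Therefore $\mu_{J_1}+\mu_{J_2}\le\mu_J$ and $D_{J_1},D_{J_2}\le D_J-1$. At most two intervals
$[t,t+2]\subseteq J$ meet both parts. So the left-hand side of \eqref{eq:tree} is at most
\[
 2\mu_J+2(D_J-1)(\mu_{J_1}+\mu_{J_2})\le2D_J\,\mu_J .
\]
The lemma is the case where $J$ is the whole epoch.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Among three such times there would be two, $i$ and $j$, with $i+2\le j$. By Lemma~\ref{lem:run}(b),
the strategy $\rho:=\Xi\cap I_j$ is reasonable and $x_j\preceq\val_\rho$. As $\rho$ avoids $S_{i+1}$,
we have $F_\rho[x_{i+1}]\preceq x_{i+1}$, and so $\val_\rho\preceq x_{i+1}$ by Lemma~\ref{lem:compare}.
Thus $x_{i+2}\preceq x_j\preceq x_{i+1}$. Since $i+1<T$, this contradicts Lemma~\ref{lem:run}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Let $h_u$ and $\psi_u$ witness that $\lambda_u$ is admissible. Put
$\Psi_t:=\prod_{u\in U}\psi_u(s_t(u))$, so that $1\le\Psi_t\le\prod_{u\in V_0}b_u\le\beta^n$.
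Multiply \eqref{eq:adm} over all $u\in U$, and sum over $t$. By H\"older's inequality,
Lemma~\ref{lem:many}, and Corollary~\ref{cor:few},
\[
 \Bigl(\prod_{u\in U}\lambda_u\Bigr)^{-1}\sum_{t\in W}\frac{\Psi_t}{\Psi_{t+1}}
 \le\sum_{t\in W}w_t^{1-\alpha}\pi_t^{\alpha}\le(2D)^{1-\alpha}\,2^\alpha=2D^{1-\alpha}.
\]
We have $\xi\ge1+\ln\xi$ for $\xi>0$. As $W$ is an interval, the logarithms telescope, and we get
$\sum_{t\in W}\Psi_t/\Psi_{t+1}\ge|W|-n\ln\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Let $b=2$, $\alpha=\frac35$, and $\lambda=1.5476$. Choose each of the two singletons with probability
$\frac7{30}$, and the full set otherwise. Then $h(0)=0$, $h(1)=\frac{23}{30}$, and $h(2)=1$.
Put $\psi(0):=1$ and $\psi(1):=\lambda$. For $(s,s')=(1,0)$ both sides of \eqref{eq:adm} equal $1$.
For $(0,0)$ and $(0,1)$ the inequality reads
\[
 \lambda^5\ge4\,(30/23)^3=8.8764\ldots\qquad\text{and}\qquad
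 \lambda^{10}\ge(30/7)^3=78.717\ldots,
\]
respectively. Both hold, since $\lambda^5>8.877$ and $8.877^2>78.8$.

Now let $b\ge2$ and $\alpha=\frac23$. Draw $y>0$ with density proportional to
$(1-\mathrm e^{-by})\,y^{-3/2}$. Given $y$, include each of the $b$ elements independently with
probability $1-\mathrm e^{-y}$, conditioned on the result being non-empty. This set meets a given
$s$-element set with probability
\[
 \frac{\int_0^\infty(1-\mathrm e^{-sy})\,y^{-3/2}\,dy}{\int_0^\infty(1-\mathrm e^{-by})\,y^{-3/2}\,dy}
 =\sqrt{s/b},
\]
as one sees by rescaling $y$. Use this set with probability $\frac23$, and the full set otherwise.
Then $h(0)=0$, and $h(s)=\frac13+\frac23\sqrt{s/b}$ for $s\ge1$. With $\psi(s):=(s+1)^{1/3}$, the
cube of \eqref{eq:adm} is
\[
 \omega_b(s,s')\,\bigl(h(s+s'+1)-h(s')\bigr)^2\ \ge\ \frac1{18b}\cdot\frac{s+1}{s'+1}.
\]
For $s=s'=0$ the left-hand side is at least $\frac1{2b}\cdot\frac19$. Otherwise
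$\omega_b(s,s')\ge\frac12$ and
\[
 h(s+s'+1)-h(s')\ \ge\ \frac23\cdot\frac{\sqrt{s+s'+1}-\sqrt{s'}}{\sqrt b}
 \ \ge\ \frac{s+1}{3\sqrt{b\,(s+s'+1)}} .
\]
The claim follows from $s+s'+1\le(s+1)(s'+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Here $\beta=2$ and $D\le n$. Proposition~\ref{prop:master} and Lemma~\ref{lem:adm} give
\[
 T\le(n+1)\bigl(2n^{2/5}\cdot1.5476^n+n\ln2+2\bigr)=O(1.548^n).
\]

(b) Consider an epoch with $W\ne\emptyset$, and put $j:=|B|$. Some node of player $0$ changes its
value during the epoch, so $j<n$. At the first time of the epoch, this node has a tight path to
$\bot$. The last edge of the path starts in $B$, so $j\ge1$. We have $D\le n\beta$, and the
inequality of arithmetic and geometric means gives
\[
 \prod_{u\in U}b_u\le\Bigl(\frac{n\beta}{n-j}\Bigr)^{n-j}\le\mathrm e^{j}\beta^{n-j}.
\]
Put $\theta:=(\mathrm e/(18\beta))^{1/3}<\frac12$. By Proposition~\ref{prop:master} and
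Lemma~\ref{lem:adm},
\[
 |W|\le2(n\beta)^{1/3}(18\beta)^{n/3}\,\theta^j+n\ln\beta .
\]
Every $j$ occurs for at most one epoch, and $\sum_{j\ge1}\theta^j\le2\theta$. Hence
\[
 T\le4\,(\mathrm e\,n/18)^{1/3}(18\beta)^{n/3}+(n+1)(n\ln\beta+2).
\]
The last term is $O((18\beta)^{n/3})$, because $n^2=O(18^{n/3})$ and $\ln\beta\le3\beta^{1/3}$.
\end{proof}

\subsection{A Lower Bound with the Same Exponent}
Fix a level $k$. The order of the colors gives
\begin{equation}\label{eq:same}
 \eps_{i+2}\prec\eps_i,\qquad\text{and}\qquad
 \eps_i\prec\eps'_j\ \text{ if $i$ and $j$ have the same parity}.
\end{equation}
For odd $i$, even $j$, and arbitrary levels $k_1,k_2$, it also gives
\begin{equation}\label{eq:opp}
 \eps_{k_2,j}\prec0\prec\eps_{k_1,i}+\eps_{k_2,j}.
\end{equation}

Call a valuation {\em normal} if $k=\ell$, or if each of $z'-z$, $p'-z$, and $q'-z$ has the form
$C_m+\gamma$ with $\gamma\ll C_0$. Here $m$ and $\gamma$ may differ between the three nodes.
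In a normal valuation, $X_i=u_i'+H_{4a-2}$ for a following index $i\in\{4a-1,4a\}$. Consequently,
all differences $X_{i+2}-X_i$ and $X_{i+1}-X_i$ are positive and $\gg$ every $\eps$-weight, with one
exception: for $k<\ell$ we have $X_{4a}-X_{4a-1}=q'-p'$.

\begin{definition}
Let $i$ and $j$ be indices of different parity. A normal valuation is in {\em position} $(i,j)$ if
\begin{equation}\label{eq:pos}
 u_i=X_i,\qquad u_j=u_i+\eps_j,
\end{equation}
and $X_{j-2}\preceq u_j\preceq X_j$. The left inequality is omitted for $j\le2$.
\end{definition}

\begin{fact}\label{fact:pos}
A normal valuation that satisfies \eqref{eq:pos} is in position $(i,j)$ in each of these cases:
\begin{itemize}
\item[(i)] $j=i+1$, and $i$ is not a following index;
\item[(ii)] $j=i+1$, $i$ is a following index, and $q'$ leads;
\item[(iii)] $k<\ell$, $(i,j)=(4a,4a-1)$, and $p'$ leads.
\end{itemize}
\end{fact}
\begin{proof}
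Because of the gaps between the exits, only the comparisons between $X_{4a-1}$ and $X_{4a}$ need a
check. For $(4a-1,4a)$ we need $\eps_{4a}\preceq q'-p'$. For $(4a,4a+1)$ we need
$0\preceq q'-p'+\eps_{4a+1}$. Both hold by \eqref{eq:same} and \eqref{eq:opp} if $q'$ leads.
For $(4a,4a-1)$ we need $\eps_{4a-1}\preceq p'-q'$, which holds by \eqref{eq:same} if $p'$ leads.
\end{proof}

\begin{fact}\label{fact:pair}
Let $y$ be in position $(i,j)$. Suppose that $x$ is in a position $(j_0,i)$ with $j_0\le j$, or that
$\Gamma_k$ is ready in $x$ and $(i,j)=(1,2)$. Then \eqref{eq:step} holds at $p$ and $q$ with respect
to their pair actions.
\end{fact}
\begin{proof}
In both cases $x$ satisfies $u_i=u_j+\eps_i\preceq X_i$ and $u_j\preceq X_j$. Since
$\eps_i+\eps_j\succ0$, the actions $i$ and $j$ are available at $x$, and at $y$ they have the values
$y(u_i)$ and $y(u_j)$. It remains to see that no available action is better.

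The actions of $u_i$ with index above $i$ are not available, by \eqref{eq:same}. Those with index
below $i$ have exits below $X_i=u_i$ at $y$. An action of $u_j$ with index $m>j$ has a value of at most
$u_i+\eps_m\prec u_j$ at $y$. One with index below $j$ has a value of at most $X_{j-2}\preceq u_j$.
\end{proof}

\begin{fact}\label{fact:lift}
Let $k<\ell$. In position $(i,j)$, lift $m$ has the value $z+C_m$ if $m\le i$, and a value below $z$
if $m>i$. If $\Gamma_k$ is ready, all lifts except lift $0$ have values below $z$. In a normal
valuation, a lift with a value below $z$ is not available.
\end{fact}
\begin{proof}
Let $i^*:=4a-2$ if $i\in\{4a-1,4a\}$, and $i^*:=i$ otherwise. Then $p=z+H_{i^*}+\gamma$ with
$\gamma\ll N_1$. The index $m\ge1$ of a lift satisfies $m\le i$ iff $m\le i^*$. In that case
$N_m\ll H_{i^*}$, and otherwise $N_m\gg H_{i^*}$. This proves the first claim. If $\Gamma_k$ is ready,
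then $p+N_m\preceq z+\eps_1+N_m\prec z$. Finally, $z',p',q'\succ z$ in a normal valuation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rest}]
We use downward induction on $k$. A valuation at rest is normal, and is in position $(4r+1,4r+2)$.
The last two pair actions have the values $p$ and $q$. The other pair actions have exits no larger
than the values of their nodes. If $k<\ell$, every lift $m$ has the value $z+C_m$ by
Fact~\ref{fact:lift}. So the best lift of $z'$ has the value $z+C_{4r-2}=z'$, and the lifts of $p'$
and $q'$ lie below the values of these nodes. The remaining actions belong to $\Gamma_{k+1}$.

The differences between the values of the nodes and of their actions do not depend on $z_k$.
An action attaining the maximum at $x$ is therefore available, and attains the maximum at $y$, too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
We claim that the following valuations form three steps, where $\Gamma_{k+1}$ is at rest throughout.
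For $k=\ell$, ignore everything that concerns level $k+1$.
\[
\begin{array}{c|cccc}
 \text{time}&z&p&q&z'\\\hline
 -2&g&g+\phi_k(p)&g+\phi_k(q)&g+C_{4r-2}\\
 -1&g&R&R&g+C_{4r-2}\\
 0&\hat g&R&R&R+N_{4r-2}\\
 1&\hat g&R+\eps_1&R&\hat g+C_0
\end{array}
\]
The additional action is available at the times $-2$, $-1$, and $0$. By Lemma~\ref{lem:rest} for
$\Gamma_{k+1}$, we only have to inspect the pair actions and the lifts of level $k$.

At the times $-2$ and $-1$, every pair action has a value below $R$, and every lift $m$ has the value
$g+C_m$. This verifies the first step. It also shows that at time $-1$ no pair action is available,
and that the only available lift is lift $4r-2$. At time $0$ this lift has the value $R+N_{4r-2}$,
which verifies the second step.

At time $0$ we have $p=q$. By \eqref{eq:opp}, no pair action of $q$ is available, whereas action $1$
of $p$ is. At time $1$ this action has the value $R+\eps_1$, and the other pair actions of $p$ have
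smaller values by \eqref{eq:same}. Lift $0$ is available at time $0$, and has the value $\hat g+C_0$.
All other lifts have values below $\hat g$ at time $1$, while $z',p',q'\succ\hat g$.
This verifies the third step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We use downward induction on $k$. From time $2$ on, every valuation of our sequence will be in a
position. Then $p,q\succ z\succeq R$, so the additional action is irrelevant, and the claim on the
colors of $p-z$ and $q-z$ holds.

For $k=\ell$, take position $(t-1,t)$ at time $t=2,\ldots,4r+2$. By Facts~\ref{fact:pos} and
\ref{fact:pair}, this sequence has all required properties.

Let $k<\ell$, and write $T':=T_{k+1}$. At time $2$ take position $(1,2)$, leaving $z'$ and
$\Gamma_{k+1}$ unchanged. This is a step by Facts~\ref{fact:pos}--\ref{fact:lift} and
Lemma~\ref{lem:rest}. It is followed by $r$ rounds of $T'+4$ steps each. For round $a$ put
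\[
 g:=z+C_{\max\{0,4a-6\}},\qquad R':=z+C_{4a-3},\qquad \hat g:=z+C_{4a-2}.
\]
We count the time within the round by $\tau=-2,\ldots,T'+2$, and define the valuations by the table
below. The values of $p$ and $q$ are given by \eqref{eq:pos}.
\[
\begin{array}{l|c|c|l}
 \tau&\text{position}&z'&\Gamma_{k+1}\\\hline
 -2&(4a-3,4a-2)&g&\text{at rest}\\
 -1&(4a-2,4a-1)&g&\text{time $-1$ of Lemma~\ref{lem:restart}}\\
 0&(4a-1,4a)&\hat g&\text{time $0$ of Lemma~\ref{lem:restart}}\\
 1,3,\ldots,T'-1&(4a,4a-1)&\hat g&\text{time $\tau$ of the induction hypothesis}\\
 2,4,\ldots,T'&(4a-1,4a)&\hat g&\text{time $\tau$ of the induction hypothesis}\\
 T'+1&(4a,4a+1)&\hat g&\text{at rest}\\
 T'+2&(4a+1,4a+2)&\hat g&\text{at rest}
\end{array}
\]
Lemma~\ref{lem:restart}, with the times numbered as in its proof, and the induction hypothesis are
both applied to $\Gamma_{k+1}$ with the floor $R'$. This is possible since $R'-g$ and $\hat g-R'$ are
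positive and $\gg H'_{4r+2}$.

{\em The positions are correct.} Each of $z',p',q'$ differs from one of $g,R',\hat g$ by a profile
$\ll C_0$, so all valuations are normal. The node $p'$ leads at $\tau=1,3,\ldots,T'-1$. The node $q'$
leads at $\tau=0,2,\ldots,T'$ and at $\tau=T'+1$. So Fact~\ref{fact:pos} applies in every row.

{\em Equation \eqref{eq:step} holds at $p$ and $q$.} Any two consecutive positions have the form
$(j_0,i)$, $(i,j)$ with $j_0\le j$, so Fact~\ref{fact:pair} applies.

{\em It holds at $z'$.} By Fact~\ref{fact:lift}, the only lift of $z'$ available at $\tau=-2$ is the
one with the value $g$, and this lift keeps its value. From $\tau=-1$ on, lift $4a-2$ has the value
$\hat g$ and is available. The lifts with a smaller index have smaller values. Those with a larger
index are not available at any $\tau\le T'+1$.

{\em It holds in $\Gamma_{k+1}$.} Lift $4a-3$ has the value $R'$ during the whole round. The lifts of
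$p'$ and $q'$ with a smaller index lie below the values of these nodes. Those with a larger index are
not available at any $\tau\le T'+1$. So the lifts act on $p'$ and $q'$ exactly like one additional
action of constant value $R'$. The steps up to $\tau=1$ are therefore those of
Lemma~\ref{lem:restart}, and the steps from there to $\tau=T'$ are those of the induction hypothesis.
In the last two steps $R'\prec p',q'$, and Lemma~\ref{lem:rest} applies.

The last row of round $a$ is the first row of round $a+1$. After round $r$ the system $\Gamma_k$ is at
rest, and the time is $2+r(T'+4)=T_k$. The second index of the position is even at time $2$ and
changes its parity in every step, so the lead alternates as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The arena has $3\ell$ nodes of player $0$. Each $p_k$ and $q_k$ has $2r+1$ pair actions, at most $r$
lifts, and at most one initial action. Each $z_k$ has at most $r+2$ actions. A node of player $1$ has
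at most three successors. The $O(\ell)$ initial actions need $O(\ell)$ nodes each, and the other
$O(\ell r)$ actions need $O(1)$ nodes each.

We have $x_0=0$ on $V_0$, and $z_1$ keeps the value $0$ forever. Let $y$ be the valuation in which
$z_1=0$ and $\Gamma_1$ is ready with floor $0$. We check that $x_0\to y$ is a step. The only available
action of $q_1$ is its escape edge. Action $1$ of $p_1$ is available, and is its best action at $y$.
If $\ell\ge2$, lift $0$ of level $1$ is available and has the value $y(z_2)\succ0$, while all other
lifts of level $1$ are negative at $y$. The initial action of a node $u$ of $\Gamma_2$ is available
and has the value $y(u)\succ0$. By Lemma~\ref{lem:rest}, no action of $\Gamma_2$ is better at $y$.
Hence $x_1=y$.

Now take the sequence of Lemma~\ref{lem:count} for $k=1$ and $z_1=R=0$. The escape edges of $p_1$ and
$q_1$ serve as the additional action. The lemma ignores the initial actions and the escape edges of
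the levels $2,\ldots,\ell$, and we have to show that these make no difference. Suppose that the
sequence agrees with the run up to time $t\ge1$, and let $y$ be its next valuation. The available
actions that are not ignored form a strategy $\rho\subseteq I_t$, and $y=\val_\rho$ by
\eqref{eq:step}. So $x_1\preceq x_t\preceq y$ by Lemma~\ref{lem:run}(b). An ignored action of a node
$u$ has a constant value of at most $x_1(u)$, and thus does not change the maximum in \eqref{eq:step}.
Hence $x_{t+1}=y$.

The lead alternates between $q_1$ and $p_1$, so $x_t\ne x_{t+1}$ for all $t<T_1$.
By Lemma~\ref{lem:run}(c), we conclude that $T\ge T_1\ge r^{\ell-1}T_\ell\ge4r^\ell$.
\end{proof}

\end{document}
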